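# The distribution of the maximum of an eigenvalue-counting staircase

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest excess of the eigenvalue-counting function over its mean on an arc of length $\ell$, in the circular $\beta$-ensemble of size $N$ with any fixed $\beta>0$. Fyodorov and Le Doussal predicted its Laplace transform and all its cumulants, for the full circle and for mesoscopic arcs. We prove both predictions, for Laplace parameters in a complex neighbourhood of $(-1,1)$ in natural units. The result covers every regime $N\ell\to\infty$, as well as the $\mathrm{Sine}_\beta$ process on long intervals, and contains a single undetermined constant. We also prove a local limit theorem for the maximum, at values strictly between zero and twice the typical one on the scale $\log N\ell$. It gives sharp upper tails for the Kolmogorov–Smirnov statistic in the same range.

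---

The number of eigenvalues in an arc is a basic observable of a random unitary matrix, and equally of free or Sutherland fermions on a circle. In the circular $\beta$-ensemble the angles $\theta_1,\dots,\theta_N$ have density proportional to $\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|^\beta$. Let $\mathcal N(\theta)$ count the angles in $(0,\theta]$. For $0<\ell\le2\pi$ put
$$\delta\mathcal N(\theta)=\mathcal N(\theta)-\frac{N\theta}{2\pi},\qquad \delta\mathcal N_m=\sup_{0\le\theta\le\ell}\delta\mathcal N(\theta).$$

Fyodorov and Le Doussal [1] proposed exact formulas for the statistics of $\delta\mathcal N_m$. Their derivation uses a Fisher–Hartwig conjecture, a continuation in the number of replicas, and the freezing duality conjecture. The staircase is pinned at $\theta=0$, so its maximum has a Gaussian component of diverging variance. The Laplace transform is therefore governed by polynomially rare events, and the predicted corrections cannot be read from a limit in law. Here we prove the formulas and determine the distribution that they encode.

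To state the results, set
$$\sigma=\sqrt{\beta/2},\qquad L=N\ell,\qquad \mathcal X=2\pi\sigma\,\delta\mathcal N_m,\qquad m_L=2\log L-\tfrac32\log(1+\log L).$$
The discreteness of the spectrum enters through the entire function
$$a_\beta(t)=\lim_{N\to\infty}N^{-t^2}\prod_{j=0}^{N-1}\chi_j(t),\qquad \chi_j(t)=\prod_{q\ge1}\Big(1+\frac{t^2}{(\sigma j+q/\sigma)^2}\Big).$$
This is the factor $A_\beta(t)A_\beta(-t)$ of [1]. For example, $a_2(t)=G(1+it)G(1-it)$, where $G$ is the Barnes function.

Let $V$ be the centred Gaussian field on the circle with covariance $-2\log|e^{i\theta}-e^{i\theta'}|$. For $|b|<1$ let $\nu^b$ be its multiplicative chaos $e^{bV}$, normalized by $\mathbb E\nu^b(d\theta)=d\theta$. Let $\mu=\lim_{b\uparrow1}\Gamma(1-b^2)\nu^b$ be the critical chaos. For $-1<t<1$ define
$$H_\ell(t)=\ell^{2t-t^2}\,\mathbb E\Big[\Big(\int_0^\ell|1-e^{i\theta}|^{-2t}\mu(d\theta)\Big)^{-t}\Big],\qquad H_0=\lim_{\ell\to0}H_\ell .$$

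**Theorem 1.** *For each $\beta>0$ there are a real constant $c_\beta$ and a complex neighbourhood of $(-1,1)$ with the following property. If $\ell\to\ell_0\in[0,2\pi]$ and $L\to\infty$, then locally uniformly in that neighbourhood*
$$L^{-t^2}\,\mathbb E\,e^{-t(\mathcal X-m_L)}\longrightarrow\Phi(t):=e^{-c_\beta t}\,a_\beta(t)\,\Gamma(1+t)\,H_{\ell_0}(t),\tag{1}$$
*where $H_{\ell_0}$ is continued analytically. The same holds with $-\inf\delta\mathcal N$ in place of $\delta\mathcal N_m$. It also holds, with $\ell_0=0$, for the $\mathrm{Sine}_\beta$ process of density $1/2\pi$ on $[0,L]$.*

The limit is explicit in two cases.

*(i) Full circle, $\ell_0=2\pi$:*
$$H_{2\pi}(t)=(2\pi)^{t-t^2}\,\frac{\Gamma(1+t)\,G(2-2t)}{G(2-t)^3\,G(2+t)}.\tag{2}$$

*(ii) Mesoscopic arc, $\ell_0=0$:*
$$H_0(t)=\frac{2\,\Gamma(1+t)\,G(2-2t)}{G(2+t)^2\,G(2-t)\,G(4-t)}.\tag{3}$$

These are the two main formulas of [1], with the double logarithm in case (ii) being that of $N\ell$. Since (1) holds near $t=0$ in the complex plane, it gives every cumulant:
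$$\mathbb E^c(\mathcal X^k)=m_L\,\delta_{k,1}+2\delta_{k,2}\log L+(-1)^k(\log\Phi)^{(k)}(0)+o(1).$$
The constants left open in [1] all reduce to $c_\beta$. For instance, $\mathbb E\mathcal X=m_N+c_\beta+2\gamma_E+\log2\pi+o(1)$ in case (i). In case (ii) one replaces $m_N$ by $m_L-\frac72$.

The question of what the integer nature of $\mathcal N$ does to the transform at complex $t$ was raised in [1]. We show that it produces no secondary peaks on vertical lines, and this yields the distribution itself.

**Theorem 2.** *In each of the settings of Theorem 1, for fixed $z_1<z_2$ and uniformly for $t$ in compact subsets of $(-1,1)$,*
$$\mathbb P\big(\mathcal X-m_L+2t\log L\in[z_1,z_2]\big)\sim\frac{\Phi(t)\,L^{-t^2}}{\sqrt{4\pi\log L}}\int_{z_1}^{z_2}e^{tz}\,dz .\tag{4}$$
*Let $D=\sup|\delta\mathcal N|$ be the Kolmogorov–Smirnov statistic on the same interval. For fixed $0<s<1$ and $z\in\mathbb R$,*
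$$\mathbb P\big(2\pi\sigma D\ge m_L+2s\log L+z\big)\sim\frac{\Phi(-s)\,L^{-s^2}e^{-sz}}{s\sqrt{\pi\log L}} .\tag{5}$$

The interval $(-1,1)$ is the natural one. At $t=-1$ the function $\Phi$ has a pole in cases (i) and (ii). At $t=1$ lies the termination transition discussed in [1,2]. Indeed, on the full circle, rotation invariance and the slope of the staircase give $\mathbb P(\mathcal X\le1)\ge c/N$. Together with (1) and monotonicity in $t$, this shows that $\mathbb Ee^{-t\mathcal X}=N^{-1+o(1)}$ for all $t\ge1$.

The closest earlier results concern the unpinned field. Chhaibi, Madaule and Najnudel [3] proved tightness of its centred maximum, and Paquette and Zeitouni [4] proved convergence in law. Lambert, Najnudel, Paquette and Zeitouni [5] identified the random shift with critical chaos, following the subcritical theory of Lambert and Najnudel [6]. We use all four results. For $\delta\mathcal N_m$ they give a central limit theorem [4, §1.4].

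Chhaibi, Méliot, Najnudel and Nikeghbali [7] proved the Fisher–Hartwig predictions of [1] for the count in a given arc, leaving aside those on extrema. For $\mathrm{Sine}_\beta$, Holcomb and Paquette [8] found the leading order of the maximal deviation. The chaos moments behind (2) and (3) are due to Remy and Zhu [9,10].

Our derivation needs no replicas. Write $2\pi\sigma\,\delta\mathcal N(\theta)=V^*(\theta)-V^*(0)$ with $V^*$ stationary, and let $M(I)=\sup_IV^*$. Averaging over the position of the pin gives
$$\mathbb E\,e^{-t\mathcal X}=\frac2\ell\;\mathbb E\int_0^{\ell/2}e^{-tM([v,v+\ell])}\,e^{tV^*(v)}\,dv.\tag{6}$$
A similar device is used for Pickands constants in [11]. The rare event is now absorbed into a partition function at inverse temperature $t$, whose typical behaviour determines the answer.

Three estimates make this rigorous.

- A comparison principle, based on monotonicity of the Prüfer flow, relates all scales to one model with finite range of dependence. It transfers results from fixed arcs to mesoscopic ones.
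- The same principle upgrades tightness of the maximum to bounds on all its exponential moments of order less than one.
- A martingale expansion controls the partition function at complex $t$, jointly with the maximum.

The complete proofs are in the Supplementary Material.

In conclusion, the maximal deviation of the staircase has the statistics predicted in [1] on every scale above the mean spacing. We do not compute $c_\beta$. The conjectured extensions to lattice fermions and to the zeros of the zeta function are not addressed here.

---

# SUPPLEMENTARY MATERIAL

Constants $c,C>0$ may depend on $\beta$ and on fixed exponents, but not on $N$ or $\ell$.

## I. Prüfer phases

Let $\gamma_j$, $j\ge1$, be independent and rotation invariant, with $\mathbb P(|\gamma_j|^2>r)=(1-r)^{\sigma^2j}$. Let $\mathcal F_j=\sigma(\gamma_1,\dots,\gamma_j)$, and let $\eta$ be an independent uniform angle. With $f(z,u)=-2\,\mathrm{Im}\log(1-ze^{iu})$, define
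$$\varphi_0=0,\qquad\varphi_j(\theta)=\varphi_{j-1}(\theta)+f\big(\gamma_je^{ij\theta},\varphi_{j-1}(\theta)\big),\qquad V_j=\sigma\varphi_j.\tag{7}$$
The solutions of $N\theta+\varphi_{N-1}(\theta)\in\eta+2\pi\mathbb Z$ form the circular $\beta$-ensemble [12]. Hence we may take
$$V^*=\sigma\big(\varphi_{N-1}+\pi-\{N\theta+\varphi_{N-1}-\eta\}\big),\tag{8}$$
where $\{\cdot\}\in[0,2\pi)$ is the residue modulo $2\pi$. We call (8) the rounding step. It changes $V_{N-1}$ by at most $\pi\sigma$.

These fields are stationary, and their law is invariant under $V_j(\theta)\to-V_j(-\theta)$. Two further properties are used throughout.

*Monotonicity.* Each step, including the rounding, is a nondecreasing function of the current value. Also $j\theta+\varphi_j(\theta)$ increases in $\theta$, so
$$V_j(\theta)-\sigma\le V_j(\theta')\le V_j(\theta+1/j)+\sigma\qquad(\theta\le\theta'\le\theta+1/j).\tag{9}$$

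*Shift covariance.* Conjugating a step by a translation $u\mapsto u+u_0$ only rotates $\gamma_j$ or $\eta$. It therefore preserves the law of that step.

Let $\varphi^k_j$, $j\ge k$, solve (7) started from $0$ at index $k$. Suppose $\varphi_k\le u_0$ on a set, where the set and the constant $u_0$ are $\mathcal F_k$-measurable. Then on that set $\varphi_j-u_0$ is bounded above by a copy of $\varphi^k_j$ independent of $\mathcal F_k$. The same holds for lower bounds. We call this *restarting at $k$*.

For fixed $\theta$, the increment $V_j(\theta)-V_{j-1}(\theta)$ is symmetric and independent of $\mathcal F_{j-1}$. By the beta integral, its moment generating function is
$$\Gamma(1+\sigma^2j)^2\big/\big(\Gamma(1+\sigma^2j+i\sigma t)\,\Gamma(1+\sigma^2j-i\sigma t)\big)=\chi_j(t).$$
That of the rounding is $\chi_0(t)$. Put $\chi_{j,n}=\prod_{j<l\le n}\chi_l$. Since $\chi_l(t)=1+t^2/l+O(l^{-2})$, we have, locally uniformly in $t$,
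$$|\chi_{j,n}(t)|\le C(n/j)^{\mathrm{Re}(t^2)}\qquad(1\le j\le n).\tag{10}$$
For all $t$ we also have $|\chi_{j,n}(t)|\le\chi_{j,n}(\mathrm{Re}\,t)$.

**Lemma 1.** *We have $\mathbb E\,\mathrm{osc}_{[0,\theta]}\varphi_j\le2j\theta$. For all $A,\lambda>0$, $\sup_j\mathbb E\exp(\lambda\,\mathrm{osc}_{[0,A/j]}\varphi_j)<\infty$.*

*Proof.* Put $\psi_l=l\theta+\varphi_l(\theta)-\varphi_l(0)\ge0$. The oscillation is at most $\psi_j+j\theta$. Each step adds $\theta$ to $\psi$ and then makes a centred jump that stays in the same interval $[2\pi r,2\pi(r+1))$. This gives the first claim.

Now take $\theta=A/j$ and fix $\varepsilon<e^{-2\pi\lambda}$. If $\theta>\varepsilon$, then $j$ and $\varphi_j$ are bounded. Otherwise split time into $O(1+A/\varepsilon)$ stretches, each of total drift at most $\varepsilon$. When an addition takes $\psi$ over a multiple of $2\pi$, the excess is at most $\theta$, and it stays nonnegative afterwards. By Markov's inequality, the next multiple is reached in the same stretch with conditional probability at most $\varepsilon$. So the number of multiples passed in a stretch is conditionally dominated by one plus a geometric variable of ratio $\varepsilon$. ∎

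**Lemma 2.** *Let $|\mathrm{Re}\,t_1|,|\mathrm{Re}\,t_2|\le1$, $T=1+|t_1|+|t_2|$ and $j\le n\le2j$. Let $d$ be the distance between $\theta$ and $\theta'$ on the circle. Then the bilinear covariance satisfies*
$$\Big|\mathrm{Cov}\big(e^{t_1(V_n-V_j)(\theta)},e^{t_2(V_n-V_j)(\theta')}\,\big|\,\mathcal F_j\big)\Big|\le\frac{CT^4}{1+jd}.$$

*Proof.* Let $P_l=e^{t_1(V_l-V_j)(\theta)+t_2(V_l-V_j)(\theta')}$ and $c_l=\chi_{l,n}(t_1)\chi_{l,n}(t_2)$. Both $|c_l|$ and $\mathbb E(|P_l|\mid\mathcal F_j)$ are bounded. Put $\omega_l=l(\theta-\theta')+\varphi_{l-1}(\theta)-\varphi_{l-1}(\theta')$.

Expand in $\gamma_l$ to fourth order. The terms of odd degree have mean zero, so the one-step covariance is $2t_1t_2l^{-1}\cos\omega_l+O(T^4l^{-2})$. Telescoping $c_l\mathbb E(P_l\mid\mathcal F_j)$ shows that the covariance in the lemma is
$$t_1t_2\sum_{l=j+1}^n\frac{c_l}{l}(y_l^++y_l^-)+O(T^4/j),\qquad y^\pm_l=\mathbb E\big(P_{l-1}e^{\pm i\omega_l}\mid\mathcal F_j\big).$$
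The sum is $O(1)$. Moreover, $y^\pm_{l+1}=e^{\pm i(\theta-\theta')}y^\pm_l+O(T^2/l)$, and $c_l/l$ changes by $O(T^2/l^2)$ per step. Summation by parts therefore bounds the sum by $CT^2/(jd)$. ∎

Given $\ell$, and $L$ large, we use the notation
$$k=\lceil2/\ell\rceil,\qquad W=[-2\ell,2\ell],\qquad U_j=V_j-V_k(0),\qquad U^*=V^*-V_k(0).\tag{11}$$
Thus $N/k\asymp L$. For $\theta,\theta'\in W$, $j\ge k$, real $\lambda$, $0\le q\le1$, $-1\le\tau\le0$ and $\varepsilon>0$,
$$\mathbb Ee^{\lambda U_j(\theta)}\le C(j/k)^{\lambda^2},\qquad\mathbb Ee^{qU_j(\theta)+\tau U_j(\theta')}\le C(j/k)^{q^2+\tau^2+\varepsilon}.\tag{12}$$
The first bound follows from Lemma 1 and (10).

For the second, let $j_0$ be the integer in $[k,j]$ closest to $1/d$. Iterating Lemma 2 over dyadic steps, the times after $j_0$ contribute at most $C(j/j_0)^{q^2+\tau^2}$. By Lemma 1, $U_{j_0}(\theta')-U_{j_0}(\theta)$ has bounded exponential moments of every order. By Hölder's inequality, the earlier times then contribute at most $C(j_0/k)^{(q+\tau)^2+\varepsilon}$. Finally, $(q+\tau)^2\le q^2+\tau^2$.

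## II. The maximum on a fixed arc

We use the following known results, written in our normalization. The field $V$ is realized as the distributional limit of $V_j$.

**(A)** [3] The sequence $\max V_N-m_N$ is tight.

**(B)** [6, Theorem 2] For $|t|<1$, the measures $e^{tV_j}d\theta/\chi_{0,j}(t)$ converge weakly to $\nu^t$ almost surely.

**(C)** [4, Theorem 1.6], [5, Theorem 1.9], [13] Along powers of two, $\mathcal D_j=j^{-1}(2\log j-V_j)_+e^{V_j}d\theta$ converges almost surely to a positive deterministic multiple $\mathcal D$ of $\mu$. The limit defining $\mu$ holds in probability. The measure $\mu$ is finite, has no atoms and charges every arc.

**(D)** [4, Theorems 1.8, 1.9, Remark 1.10 and (1.34)] Cut the circle into consecutive arcs of length $2\pi k_1/N$. Mark each arc by its right endpoint and by the profile of $e^{(V_N-m_N)/\sigma}$ on it, in the variable $N\theta$. Keep the arcs on which $|\max V_N-m_N|\le\sigma k_7$. Let $N$, $k_1$ and $k_2$ tend to infinity in this order, with $k_2$ a power of two. Then the law of this marked process given $\mathcal F_{k_2}$ is asymptotic, in probability, to that of a Poisson process of intensity $\mathcal D_{k_2}\otimes\mathfrak p_{k_1,k_7}$. Here $\mathfrak p_{k_1,k_7}$ is deterministic, with mass bounded in $k_1$. The distance is the Wasserstein distance for the best matching of points, with the uniform norm on profiles.

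**Proposition 3.** *There is $c_\beta\in\mathbb R$ such that, for each arc $I$, each real $z$ and each bounded $\mathcal F_\infty$-measurable $Y$,*
$$\mathbb E\big[Y\,1\{M(I)\le m_N+z\}\big]\to\mathbb E\big[Y\exp(-e^{c_\beta-z}\mu(I))\big].$$

*Proof.* We may take $Y\ge0$ to be a continuous function of finitely many $\gamma_j$. Let $\hat M(I)$ be the maximum of $V_N$ over $I\cap(2\pi/N)\mathbb Z$. Let $\Lambda_{k_1,k_7}(z)$ be the $\mathfrak p_{k_1,k_7}$-mass of the profiles that exceed $e^{z/\sigma}$ at some point of $2\pi\mathbb Z$.

By (A), (C) and (D), the limit points of $\mathbb E[Y1\{\hat M(I)\le m_N+z\}]$ lie between the two numbers $\mathbb E[Y\exp(-\mathcal D(I)\Lambda_{k_1,k_7}(z\mp\delta))]$. This holds for each $\delta>0$, up to errors that vanish as $k_1\to\infty$ and then $k_7\to\infty$. Helly's theorem gives a nonincreasing $\Lambda:\mathbb R\to[0,\infty]$, independent of $I$ and $Y$, such that at its continuity points
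$$\mathbb E[Y1\{\hat M(I)\le m_N+z\}]\to\mathbb E[Ye^{-\mu(I)\Lambda(z)}].$$

Next we identify $\Lambda$. Fix $u\in\mathbb R$ and $\delta>0$. For a large $j$ and a small $I$, the events $\Omega_v=\{|V_j-v|<\delta\text{ on }I\}$, $v\in\{0,u\}$, have positive probability. By monotonicity and shift covariance, the two conditioned evolutions can be coupled so that their difference on $I$ stays at most $u+2\delta$. They can also be coupled so that it stays at least $u-2\delta$. Apply the first coupling to $\hat M(I)$ and the second, through (B), to $\mu(I)$. This gives
$$\mathbb E\big[e^{-\mu(I)\Lambda(z)}\mid\Omega_0\big]\le\mathbb E\big[e^{-\mu(I)\Lambda(z+u+2\delta)}\mid\Omega_u\big]\le\mathbb E\big[e^{-e^{u-2\delta}\mu(I)\Lambda(z+u+2\delta)}\mid\Omega_0\big].$$
Thus $\Lambda(z)\ge e^{u-2\delta}\Lambda(z+u+2\delta)$ at continuity points. As $u$ has either sign, $e^z\Lambda(z)$ is constant. The constant is finite and positive by (A) and (9).

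It remains to pass to $V^*$. For real $u$ put $\vartheta_r=(\eta+2\pi r-u)/N$. By (8) and monotonicity in $\theta$, $V^*$ exceeds $\sigma(u+\pi)$ somewhere on $[\vartheta_{r-1},\vartheta_r)$ exactly when $\varphi_{N-1}(\vartheta_r)>u$. A rotation by at most $2\pi/N$, depending only on $\eta$ and $u$, moves this lattice to $(2\pi/N)\mathbb Z$. It preserves the law of the $\gamma_j$ and changes $Y$ by $o(1)$. Since $\sup|V_N-V_{N-1}|\to0$ in probability and $\mu$ has no atoms, the claim follows. ∎

## III. Comparison with a model of finite range

Fix a square $K=a^2$ and a real number $n>K$. Let $h\in(0,1]$ be such that $N=n/h$ is an integer. Put $\theta=hx$, and let step $j$ of (7) occur at time $jh$. Write $F^h(x,u)$ for the result of applying the steps with $K<jh<n$ to the value $u$.

We compare this flow with a Gaussian one. Cut $(K,n)$ into the blocks $T_r=(r^2,(r+1)^2]\cap(K,n)$. Take independent standard complex white noises $B_r$ on $\mathbb R$, and set
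$$e_r(\omega)=\int_{T_r}e^{is\omega}ds,\qquad\zeta_r(x)=\frac1{\sigma r\sqrt{2\pi}}\int_{|\omega-x|\le1}e_r(x-\omega)\,B_r(d\omega).$$
Let $F^0(x,\cdot)$ be the composition of the maps $u\mapsto u+2\,\mathrm{Im}(\zeta_r(x)e^{iu})$. This flow is stationary in $x$ and shift covariant. Its restrictions to sets at mutual distances greater than $2$ are independent.

**Proposition 4.** *Let $p\ge128$, $K\ge K_0(p)$ and $1\le w\le1/h$. Let $F=F^h$, and let $F'$ be $F^0$, or $F^{h'}$ with $w\le1/h'$. Given bounded functions $u,u'$ on a subset of $[0,w]$, there is a coupling such that on this subset*
$$F(x,u(x))\le F'(x,u'(x))+\sup(u-u')+\Delta,\qquad\|\Delta\|_p\le C_pw^{1/p}K^{-1/8}.$$
*Another coupling gives the reverse inequality, with $\inf(u-u')-\Delta$. If $F'=F^{h'}$, the rounding step may be included in both flows.*

*Proof. One block.* For $jh\in T_r$ define
$$g_j=\sqrt{\frac h{2\pi}}\int_{|\omega|\le\pi/h}e^{-ijh\omega}B_r(d\omega),\qquad\gamma_j=\frac{g_j}{|g_j|}\big(1-e^{-|g_j|^2/\sigma^2j}\big)^{1/2}.$$
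The $g_j$ are independent standard complex Gaussians, so the $\gamma_j$ have the correct law. Write the map of block $r$ in $F^h$ as
$$u\mapsto u+2\,\mathrm{Im}(\zeta_r(x)e^{iu})+\epsilon_r(x,u).$$
The error $\epsilon_r$ is centred. We claim that $\|\epsilon_r(x,u)\|_p\le C/r$.

Within the block, $\sum1/j\le C/r$ and $j\ge r^2$, so the value moves by $O(r^{-1/2})$ in $L^p$. Replace each increment by $2\,\mathrm{Im}(g_je^{ijhx}e^{iu})/(\sigma\sqrt j)$. The errors are martingale differences of size $O(j^{-1}+(jr)^{-1/2})$ in $L^p$. By Burkholder's inequality they sum to $O(1/r)$. Replacing $j^{-1/2}$ by $\sqrt h/r$ costs a further $O(r^{-3/2})$.

Finally,
$$\sqrt h\sum_j g_je^{ijhx}=\frac1{\sqrt{2\pi}}\int_{|\omega|\le\pi/h}\tilde e_r(x-\omega)B_r(d\omega),\qquad\tilde e_r(\omega)=h\sum_{jh\in T_r}e^{ijh\omega}.$$
Summing the geometric series gives $|\tilde e_r-e_r|\le C$ on $[-1,1]$, and $|\tilde e_r(\omega)|\le C/|\omega|$ for $|\omega|\le(\pi+1)/h$. So this Gaussian variable differs from $\sigma r\zeta_r(x)$ by one of bounded variance. The claim follows.

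*One stage.* Compose the blocks $a\le r<a'$, where $a'\le2a^{1+\delta}$, and start both flows from $u$. Their difference $d_r$ is a martingale with
$$\|d_r\|_p^2\le C_p\sum_{a\le i<r}\big(i^{-2}+i^{-1}\|d_i\|_p^2\big).$$
By Gronwall's lemma, $\|d_{a'}\|_p^2\le Ca^{-1}(a'/a)^{C_p}$. For $\delta=\delta(p)$ small, this gives $\|d_{a'}\|_p\le Ca^{-2/5}$.

The same argument controls the dependence on $(x,u)$. We use $|\partial_uf(z,u)|\le2|z|/(1-|z|)$, which is $O(j^{-1/2})$ in $L^p$ at $z=\gamma_j$ when $j>K_0(p)$. We also use $\mathrm{Var}(\zeta_r(x)-\zeta_r(x'))\le Cr^4|x-x'|$ for $|x-x'|\le1$. For small $\delta$, both stage maps are then locally $\frac12$-Hölder in $(x,u)$ with values in $L^p$, with constant $Ca^3$.

Cover $[0,w]\times[0,2\pi]$ by $O(wa^{16})$ squares of side $a^{-8}$. By Kolmogorov's criterion, the oscillation of $d_{a'}$ on each square is $O(1/a)$ in $L^p$. Using periodicity in $u$, we obtain
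$$\big\|\sup_{x\in[0,w],\,u\in\mathbb R}|d_{a'}|\big\|_p\le Cw^{1/p}a^{16/p-2/5}\le Cw^{1/p}a^{-1/4}.\tag{13}$$
Building both from the same noises, we get the same bound between $F^h$ and $F^{h'}$.

*Many stages.* Use the stages obtained by iterating $a\mapsto\lfloor2a^{1+\delta}\rfloor$, with independent couplings. Suppose the current states satisfy $A(x)\le A'(x)+e$ for a random constant $e$. Let $S,S'$ be the next stage maps, coupled with uniform error $\Delta_1$.

Advance $A$ by $S$, and advance $A'$ by $u\mapsto S'(x,u+e)-e$. By shift covariance, the latter map has the correct conditional law. By monotonicity of $S$,
$$S(x,A)\le S(x,A'+e)\le\big[S'(x,A'+e)-e\big]+e+\Delta_1 .$$
So the errors add without being amplified, and their sum is bounded by (13). The reverse inequality is proved in the same way. The rounding is one more stage, with zero error. ∎

The last step is a version, in law, of the Crandall–Tartar observation [14] that monotone maps commuting with constants do not expand the uniform norm. Call a measurable functional $P$ *admissible* if it is monotone and $P(f+u)=P(f)+u$ for constants $u$.

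**Corollary 5.** *Let $\varepsilon$ be small and $1/\varepsilon\le n\le N$. On $x\in[0,\varepsilon]$, consider $A=V^*(x)$ for the ensemble of size $n$ and $A'=V^*(nx/N)$ for that of size $N$. They can be coupled so that, for all admissible $P_1,P_2$,*
$$\mathbb E\big|(P_1-P_2)(A)-(P_1-P_2)(A')\big|\le C\varepsilon^{1/16}.$$

*Proof.* Take a square $K\asymp\varepsilon^{-1/2}$. By Lemma 1, at time $K$ both fields have mean oscillation $O(K\varepsilon)$. Let $Y$ be the difference of their values at that time at $x=0$; it is centred. Proposition 4 gives $A\le A'+Y+\Delta$, with $\Delta\ge0$ and $\mathbb E\Delta\le C\varepsilon^{1/16}$. Hence $P(A)-P(A')-Y\le\Delta$ for every admissible $P$.

Exchanging the two ensembles shows that $\mathbb EP(A)-\mathbb EP(A')\ge-C\varepsilon^{1/16}$. Therefore $\mathbb E|P(A)-P(A')-Y|\le3C\varepsilon^{1/16}$. Now subtract the cases $P=P_1$ and $P=P_2$. ∎

## IV. Tails of the maximum

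For arbitrary $1\le k<N$, let $M_{k,N}=\max_{[0,1/k]}\sigma\varphi^k_{N-1}$. Note that, for $L,R\ge1$,
$$m_L\ge0,\qquad0\le m_L+2\log R-m_{LR}\le\tfrac32\log(1+\log R).\tag{14}$$

**Proposition 6.** *For every real $q<1$, $\ \sup_{k<N}\mathbb E\,e^{q(M_{k,N}-m_{N/k})}<\infty$.*

*Proof.* The bound (9) also holds for $\sigma\varphi^k_j$. With (10) and a union bound it gives, for each $\lambda>0$,
$$\mathbb P\Big(\max_{[0,1/k]}|\sigma\varphi^k_j|>z\Big)\le C_\lambda(j/k)^{1+\lambda^2}e^{-\lambda z}.\tag{15}$$

*A uniform lower bound.* We first show that, for some $C_0$ and all $k<N$,
$$\mathbb P(M_{k,N}\ge m_{N/k}-C_0)\ge\tfrac12 .\tag{16}$$
For fixed $k$, the variables $M_{k,N}-m_{N/k}$ are tight from below, by Proposition 3 and restarting. For $N<2k$, use (15).

In the remaining case, fix a large square $K$ and assume $k\ge K$. Put $n=\lfloor KN/k\rfloor$ and $h=n/N$. Restart at $\lfloor K/h\rfloor\in[k,2k]$, and apply Proposition 4 with $h'=w=1$. This bounds $M_{k,N}$ below by $M_{K,n}$, up to uniformly tight errors. So (16) holds.

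*Left tail.* Fix $A>0$, and let $z$ be large. Choose $\lambda=4A$ and then $\varepsilon$ small. By (15), $\max|\sigma\varphi^k_j|\le z/2$ outside probability $Ce^{-Az}$ whenever $j/k\le e^{2\varepsilon z}$. This settles the case $N/k\le e^{2\varepsilon z}$.

Otherwise put $K=\lfloor e^{\varepsilon z/4}\rfloor^2$, $j=kK^2$ and $h=K/j$. The arc $[0,1/k]$ becomes $x\in[0,K]$. Restart at $j$, and apply Proposition 4 with $w=K$ and $p$ large. Outside probability $Ce^{-Az}$,
$$M_{k,N}\ge\sigma\max_{[0,K]}F^0(\cdot,0)-z/2-1.$$
By (16) and Proposition 4 again, $\sigma F^0(\cdot,0)$ exceeds $m_{N/j}-C_0-1$ on $[x,x+1/K]$ with probability at least $1/4$. These events are independent for $x=0,4,8,\dots$, so they all fail with probability at most $(3/4)^{\lfloor K/4\rfloor}$. As $m_{N/j}\ge m_{N/k}-2\varepsilon z$, we conclude that $\mathbb P(M_{k,N}<m_{N/k}-z)\le Ce^{-Az}$.

*Right tail.* Fix $0<q<1$. Choose $b<1$ close to $1$, and then $\delta>0$ small, so that
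$$q_1:=\frac{(1-\delta)(1-b^2-2\delta)}{2(1-b)+2\delta}>q .$$
Choose $\varepsilon<(q_1-q)/2$ so small that, by (15), $\max|\sigma\varphi_j^k|\le\delta z/2$ outside probability $Ce^{-z}$ whenever $j/k\le e^{2\varepsilon z}$. We may again assume that $n=N/k>e^{2\varepsilon z}$.

Put $K=\lfloor e^{\varepsilon z/2}\rfloor^2$, $z'=(1-\delta)z$ and
$$p_0=\mathbb P\Big(\sigma\max_{[0,1/K]}F^0(\cdot,0)>m_n+z'\Big).$$
Restart at $kK$, and apply Proposition 4 with $h=1/k$, $w=1$ and $p$ large. This gives
$$\mathbb P(M_{k,N}>m_n+z)\le Ce^{-z}+Kp_0.\tag{17}$$

To bound $p_0$, we embed many copies of this event in a larger ensemble. Define $H$ by $(2(1-b)+2\delta)\log H=z'$. Put $N'=\lceil nH\rceil$, $h'=n/N'$ and $k'=\lfloor K/h'\rfloor$, so that $H\le k'\le2KH$.

By Chernoff's bound, the set where $|V_{k'}-2b\log k'|>\delta\log k'$ has expected mass $o(1)$ under $e^{bV_{k'}}d\theta/\chi_{0,k'}(b)$. Off that set, this density is at most $C(k')^{b^2+\delta}$. By (B), with probability tending to one as $z\to\infty$, the set
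$$\{\theta\in[0,\tfrac12]:V_{k'}(\theta)\ge(2b-\delta)\log k'\}$$
therefore has length at least $(k')^{-b^2-2\delta}$.

In the variable $x=\theta/h'$, this set contains at least $r=cK^{-1}H^{1-b^2-2\delta}$ points $x_i$ at mutual distances at least $4$. By (9), $V_{k'}\ge(2b-\delta)\log H-\sigma$ on each interval $[x_i,x_i+1/K]$.

Apply Proposition 4 to the union of these intervals, conditionally on $\mathcal F_{k'}$, with $w=1/h'$. For $p$ large its error tends to zero. Hence, with probability at least $1-(1-p_0)^r-o(1)$,
$$\max V_{N'-1}\ge m_n+(2+\delta)\log H-C\ge m_{N'}+\delta\log H-C'.$$
By (A) this event has probability $o(1)$. So $rp_0\le1$ for large $z$, uniformly in $k$ and $N$. Then (17) is at most $Ce^{-z}+Ce^{-(q_1-2\varepsilon)z}$, which suffices. ∎

Return to the notation (11), and put $\tilde M(I)=\sup_IU^*-m_L$. Restart at $k$, and use Lemma 1 and Proposition 6. For every interval $I\subset W$ of length at least $\ell/2$, we get
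$$\mathbb E\,e^{q\tilde M(I)}\le C_q\qquad(q<1).\tag{18}$$

## V. The partition function at complex temperature

Fix $0<\tau_0<s<1$ and $T$. Write $t=\tau+iy$, with $|\tau|\le\tau_0$. For a function $g$ on $W$, let
$$\|g\|=\sup_J\Big|\frac1\ell\int_Jg\,d\theta\Big|,$$
where the supremum is over intervals $J\subset W$. Put $M^-=\tilde M([\ell/2,\ell])$, $M^+=\tilde M(W)$ and
$$\Xi=1+e^{-M^-}+(M^+)_++1_{\tau<0}\,e^{sM^+}.$$

**Proposition 7.** *There is $c=c(\tau_0)>0$ such that, for $|t|\le T$,*
$$\mathbb E\big[\Xi\,\|e^{tU^*}\|\big]\le CL^{\tau^2-\min(y^2,c)},\tag{19}$$
$$\mathbb E\big\|e^{tU^*}-\chi_0(t)e^{tU_{N-1}}\big\|\le CL^{\tau^2-c}.\tag{20}$$
*For real $t$, the variables $\Xi\,L^{-t^2}\|e^{tU^*}\|$, indexed by $(N,\ell)$, are uniformly integrable.*

*Proof.* Let $j_r=\min(2^rk,N-1)$ and $R_r=j_r/k$, and let $\bar r$ be the first index with $j_{\bar r}=N-1$. Put
$$D_r=e^{tU_{j_{r+1}}}-\chi_{j_r,j_{r+1}}(t)e^{tU_{j_r}}\quad(r<\bar r),\qquad D_{\bar r}=e^{tU^*}-\chi_0(t)e^{tU_{N-1}}.$$
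For each $r_0\le\bar r$ we have the martingale expansion
$$e^{tU_{N-1}}=\chi_{j_{r_0},N-1}(t)e^{tU_{j_{r_0}}}+\sum_{r_0\le r<\bar r}\chi_{j_{r+1},N-1}(t)D_r.\tag{21}$$

*Step 1: dyadic increments.* For $r<\bar r$, any deterministic $g$ with $|g|\le1$, and all $y$, we claim that
$$\mathbb E\|gD_r\|\le C(1+|t|)^2R_r^{\tau^2-c}.\tag{22}$$
Write $j=j_r$ and $R=R_r$. Divide $W$ into $O(R)$ equal cells of length comparable to, and at most, $1/j$. Let $w_i$ be the supremum of $e^{\tau U_j}$ on cell $i$. Fix $1<p<\min(2,\tau_0^{-2})$.

The kernel in Lemma 2, viewed as a function of the distance between cells, is summable to every power greater than one. By Young's inequality, for any union $J$ of cells,
$$\mathbb E\Big(\Big|\frac1\ell\int_JgD_r\Big|^2\,\Big|\,\mathcal F_j\Big)\le C(1+|t|)^4R^{-2}\Big(\sum_{i\subset J}w_i^p\Big)^{2/p}.$$
Every interval consists of at most two dyadic blocks of cells of each size, together with two partial cells. The right-hand side is superadditive in $J$. The integral of $|D_r|$ over one cell satisfies the corresponding bound directly. Consequently,
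$$\mathbb E(\|gD_r\|\mid\mathcal F_j)\le C(1+|t|)^2(1+\log R)R^{-1}\Big(\sum_i w_i^p\Big)^{1/p}.$$
By (9) and (12), $\mathbb Ew_i^p\le CR^{p^2\tau^2}$. The resulting power of $R$ is $\tau^2-(p-1)(1/p-\tau^2)$, which proves (22).

*Step 2: the rounding.* The Fourier coefficients $b_l$ of $u\mapsto e^{t\sigma(\pi-\{u\})}$ satisfy $b_0=\chi_0(t)$ and $|b_l|\le C/|l|$ for $l\ne0$. By Parseval's identity in $\eta$, the harmonics $|l|>l_0$ contribute at most $Cl_0^{-1/2}L^{\tau^2}$ to $\mathbb E\|D_{\bar r}\|$.

Up to a factor of modulus one that does not depend on $\theta$, harmonic $l$ equals $b_le^{ilN\theta}e^{t'U_{N-1}}$, where $t'=t+il/\sigma$. Apply (21) at $t'$, with $R=R_{r_0}\asymp L^{1/4}$. By (22), the increments contribute at most $Cl^2L^{\tau^2-c/4}$.

In the first term of (21) we integrate $e^{ilN\theta}$ by parts. By monotonicity, the variation of $U_j$ on a cell is at most its oscillation plus $2\sigma$. Lemma 1, (12) and the Cauchy–Schwarz inequality then bound this term by
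$$C(L/R)^{\tau^2}L^{-1}R^{1+2\tau^2}\le CL^{\tau^2-1/2}.$$
Taking $l_0$ to be a small power of $L$ proves (20), with a smaller $c$.

*Step 3: inserting the maximum.* Put $Q_r=\ell^{-1}\int_We^{\tau U_{j_r}}$, and fix $\rho>1$ with $\rho s<1$. We claim that for every $\varepsilon>0$,
$$\mathbb E[\Xi^\rho Q_r]\le C_\varepsilon R_r^{\tau^2+\varepsilon}.\tag{23}$$
The first three terms of $\Xi$ have bounded moments of all orders by (18). For them, use Hölder's inequality and $(\mathbb EQ_r^p)^{1/p}\le CR_r^{p\tau^2}$, with $p$ close to $1$.

For the last term we have $\tau<0$. Take $q\in(\rho s,1)$ and restart at $j=j_r$ in each cell. With $R=R_r$, and $\theta_i$ the right endpoints of the cells, Proposition 6 and (14) give
$$\mathbb E(e^{qM^+}\mid\mathcal F_j)\le C(1+\log R)^{3/2}R^{-2q}\sum_ie^{qU_j(\theta_i)}.$$
By the two-point bound in (12), $\mathbb E[e^{qM^+}Q_r]\le CR^{\tau^2+(1-q)^2+\varepsilon}$. Choosing $q$ close to $1$ proves (23).

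Now $\|D_r\|\le C(Q_r+Q_{r+1})$, where $Q_{\bar r+1}=Q_{\bar r}$. Hölder's inequality, with (20), (22) and (23), gives
$$\mathbb E[\Xi\|D_r\|]\le\big(\mathbb E[\Xi^\rho\|D_r\|]\big)^{1/\rho}\big(\mathbb E\|D_r\|\big)^{1-1/\rho}\le CR_r^{\tau^2-c'}.$$
By (21) with $r_0=0$ and by (10), the left side of (19) is at most $CL^{\tau^2-y^2}\sum_{r\le\bar r}R_r^{y^2-c'}$. This proves (19), with $c\le c'/2$.

For real $t$, the increments with $r\ge r_0$ contribute $O(2^{-c'r_0})$ to the $L^1$ norm of $\Xi L^{-t^2}\|e^{tU^*}\|$. The remaining term is at most $C\Xi Q_{r_0}$. For fixed $r_0$ it is uniformly integrable, by (23) and because $Q_{r_0}$ is bounded in $L^2$. ∎

## VI. Moments of the critical chaos

Fix $-1<t<1$. For an interval $I\subset[-1,2]$ of length at least $1/2$, regard $\ell I$ as a subset of the circle and put
$$Z(\ell I)=\int_{\ell I}|1-e^{i\theta}|^{-2t}\mu(d\theta),\qquad H_\ell(t;I)=\ell^{2t-t^2}\,\mathbb EZ(\ell I)^{-t}.$$

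**Lemma 8.** *The quantity $H_\ell(t;I)$ is finite, positive and continuous in the endpoints of $I$. It converges uniformly in $I$ as $\ell\to0$, and (2) and (3) hold.*

*Proof.* Put $Z^b(\ell I)=\Gamma(1-b^2)\int_{\ell I}|1-e^{i\theta}|^{-2tb}\nu^b(d\theta)$ and $Q=b+1/b$. Let $\Gamma_b$ be the double gamma function. For the whole circle, [9, Theorem 1.7] gives
$$\mathbb E(Z^b)^{-t/b}=(2\pi)^{-t/b}\,\Gamma(1+tb)\,\frac{\Gamma_b(Q-t)^3\Gamma_b(Q+t)}{\Gamma_b(Q-2t)\Gamma_b(Q)^3}.\tag{24}$$
For the field with covariance $-2\log|x-x'|$ on $[0,1]$, and the weight $x^{-2tb}$, [10, Theorem 1.1] gives the corresponding moment as
$$(2\pi)^{-t/b}\,\Gamma(1+tb)\,\frac{\Gamma_b(Q-t)\Gamma_b(Q+t)^2\Gamma_b(2Q-t)}{\Gamma_b(Q-2t)\Gamma_b(Q)^2\Gamma_b(2Q)}.\tag{25}$$
Without a weight, the same theorem shows that each moment of order $q<1$ of $\Gamma(1-b^2)$ times the total mass stays bounded as $b\uparrow1$.

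Kahane's convexity inequality and scaling then give, for arcs $J$ of length at most one,
$$\mathbb E\big(\Gamma(1-b^2)\nu^b(J)\big)^q\le C_q|J|^{(1+b^2)q-b^2q^2}\qquad(q<1).$$
Sum this over dyadic arcs around $0$, with $q>0$ small. Since $t<1$, small neighbourhoods of $0$ contribute negligibly to $Z^b$, uniformly as $b\uparrow1$. So $Z^b\to Z$ in probability.

The same bound makes $(Z^b)^{-t/b}$ uniformly integrable. Indeed, the weight is bounded below when $t>0$ and bounded above when $t<0$. Thus $\mathbb E(Z^b)^{-t/b}\to\mathbb EZ^{-t}\in(0,\infty)$. Continuity in $I$ follows by dominated convergence. Since $\Gamma_1(x)=(2\pi)^{(x-1)/2}/G(x)$, formula (24) yields (2).

On $[-1,2]$, the field $V(\ell x)$ has covariance $-2\log|x-x'|+2\log(1/\ell)+O(\ell^2)$. The constant term accounts exactly for the factor $\ell^{2t-t^2}$. Apply Kahane's inequality in both directions, after adding independent Gaussian constants of small variance, and let $b\uparrow1$. For $\ell\le\ell'$ small this gives
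$$H_\ell(t;I)=(1+O(\ell'^2))H_{\ell'}(t;I),$$
uniformly in $I$. The same comparison identifies the limit for $I=[0,1]$ with (25) at $b=1$, which is (3). ∎

## VII. Proofs of the theorems

*Proof of Theorem 1.* We first bound the transform. The function $v\mapsto\tilde M([v,v+\ell])$ on $[0,\ell/2]$ is the maximum of a nonincreasing and a nondecreasing function. Its values lie in $[M^-,M^+]$. So the supremum and the total variation of $e^{-t\tilde M([v,v+\ell])}$ are at most $C\Xi$. Integrating by parts in (6) and using (19), we get
$$\big|\mathbb Ee^{-t(\mathcal X-m_L)}\big|\le CL^{\tau^2-\min(y^2,c)}\qquad(|\tau|\le\tau_0,\ |t|\le T).\tag{26}$$
The left side of (1) is therefore locally bounded in a complex neighbourhood of $(-1,1)$. By Vitali's theorem, it is enough to prove (1) for real $t\ne0$.

Fix $0<\varepsilon\le1/2$. For $I=[\varepsilon,1]$ and $I=[0,1+\varepsilon]$ put
$$Y(I)=L^{-t^2}e^{-t(M(\ell I)-m_L)}\frac1{\varepsilon\ell}\int_0^{\varepsilon\ell}e^{tV^*(v)}dv.$$
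Averaging the pin over $[0,\varepsilon\ell]$ shows that the left side of (1) lies between the two values of $\mathbb EY(I)$. Since $Y(I)$ is unchanged when a constant is added to $V^*$, Proposition 7 shows that these variables are uniformly integrable over all $(N,\ell)$.

*(i) Arcs with $\ell_0>0$.* By (B) and (20),
$$N^{-t^2}\int_0^{\varepsilon\ell}e^{tV^*}\to a_\beta(t)\,\nu^t([0,\varepsilon\ell_0])$$
in probability. Jointly with this, Proposition 3 shows that $M(\ell I)-m_N$ converges in law to $c_\beta+\log\mu(\ell_0I)-\log E$. Here $E$ is an independent standard exponential variable, so $\mathbb EE^t=\Gamma(1+t)$. Also $m_L-m_N\to2\log\ell_0$.

By Girsanov's theorem, weighting by $\nu^t(dv)$ multiplies $\mu(d\theta)$ by $|e^{i\theta}-e^{iv}|^{-2t}$. Hence
$$\mathbb EY(I)\to e^{-c_\beta t}a_\beta(t)\Gamma(1+t)\,\frac1\varepsilon\int_0^\varepsilon H_{\ell_0}(t;I-v)\,dv.\tag{27}$$

*(ii) Arcs with $\ell_0=0$.* Fix a small $\ell_1>0$. Compare with the ensemble of size $n=\lfloor L/\ell_1\rfloor$ on the arc of length $L/n\to\ell_1$, which has the same value of $L$.

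Up to a constant, $t^{-1}\log Y(I)$ is a difference of two admissible functionals. They are the supremum, and $t^{-1}$ times the logarithm of the average of $e^{tV^*}$. By Corollary 5, the two versions of $\log Y(I)$ can be coupled within $C\ell_1^{1/16}$ in $L^1$.

By uniform integrability, the difference of the two values of $\mathbb EY(I)$ tends to zero as $N\to\infty$ and then $\ell_1\to0$. Case (i) and Lemma 8 now give (27) with $\ell_0=0$.

In both cases, letting $\varepsilon\to0$ and using Lemma 8 proves (1).

By reflection, $-2\pi\sigma\inf\delta\mathcal N$ has the law of $M([-\ell,0])-V^*(0)$. The argument above applies to it with all intervals reflected, and the limit is unchanged.

Finally, for fixed $L$ the points $N\theta_j$ converge to $\mathrm{Sine}_\beta$ as $N\to\infty$ [12]. Thus $\mathcal X$ converges in law, and by Lemma 1 its Laplace transform converges too. So (26) holds for $\mathrm{Sine}_\beta$, and (1) follows by letting $N$ grow sufficiently fast with $L$. ∎

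*Proof of Theorem 2.* We follow Stone's method [15]. Let $\Phi_L(t)$ be the left side of (1). Tilt the law by $e^{-t\mathcal X}$, and put $Y=m_L-\mathcal X-2t\log L$. The characteristic function of $Y$ under the tilted law is
$$e^{-y^2\log L}\,\Phi_L(t+iy)/\Phi_L(t).$$
By (26) it is $O(L^{-\min(y^2,c)})$ on each bounded range of $y$. By Theorem 1, the ratio tends to $1$ when $y\to0$ and $L\to\infty$.

Let $g$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion gives
$$\sqrt{4\pi\log L}\;\mathbb E_t\,g(Y)\to\int g,$$
locally uniformly in $t$. It also shows that the left side is bounded uniformly over all translates of $g$. Approximation from above and below extends the limit to $e^{-tz}$ times the indicator of a bounded interval. The uniform bound extends it further to half-lines on which $e^{-tz}$ decays. Undoing the tilt proves (4), and also
$$\mathbb P(\mathcal X\ge m_L+2s\log L+z)\sim\frac{\Phi(-s)L^{-s^2}e^{-sz}}{s\sqrt{4\pi\log L}}.$$

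The same asymptotics hold for $\mathcal X'=-2\pi\sigma\inf\delta\mathcal N$, and $2\pi\sigma D=\max(\mathcal X,\mathcal X')$. The sum $\mathcal X+\mathcal X'$ is the oscillation of $U^*$ on $[0,\ell]$. By (18), reflection and the Cauchy–Schwarz inequality,
$$\mathbb Ee^{(\mathcal X+\mathcal X'-2m_L)/4}\le C.$$
This bound passes to $\mathrm{Sine}_\beta$ by Fatou's lemma. Hence both variables exceed the threshold with probability $O(L^{-s})$, which is negligible because $s>s^2$. This proves (5). ∎
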